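# PAC Learning of Stationary Equilibria in General-Sum Markov Games from One Trajectory, at the Single-Agent Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed Nash Q-learning has a probably approximately correct (PAC) bound that is linear in the number of states, provided that the stage games it meets have global optima or saddle points. This paper shows that a linear bound needs no assumption on the game. In any two-player discounted Markov game, played along one trajectory with no resets and no simulator, a new algorithm follows a stationary $\epsilon$-Nash profile on all but $\tilde{\mathcal O}\big(|S||A^1||A^2|/(\epsilon^2(1-\gamma)^3)\big)$ time steps. The dependence on $|S|$, $\epsilon$ and $\gamma$ matches the single-agent lower bound. The algorithm forgets randomly chosen intervals of its own past, and uses them as test data.

## 1 Introduction

An agent that learns along a single trajectory cannot choose where its next sample comes from, and may never see a state again. PAC analysis of reinforcement learning therefore counts the time steps at which the agent behaves badly from its current state. Zehfroosh and Tanner [1] brought this criterion to general-sum Markov games. Their Delayed Nash Q-learning plays equilibria of estimated stage games, and its bound $\tilde{\mathcal O}\big(|S||A^1||A^2|/(\epsilon^4(1-\gamma)^8)\big)$ is linear in $|S|$. The proof needs equilibrium values to be monotone in the Q-values, which is obtained from the restrictive stage-game assumption of Hu and Wellman [2]. This paper asks whether monotonicity is really what makes a linear bound possible.

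For a *single agent*, linear bounds are known for Delayed Q-learning [3] and MoRmax [4]. Lattimore and Hutter [5] proved a lower bound of order $|S||A|/(\epsilon^2(1-\gamma)^3)$, and [6] attains it, up to logarithms, for sufficiently small $\epsilon$. The linear bounds establish optimism against one fixed function, the optimal value.

In *zero-sum* games the minimax value can play this role. R-max [7] learns such games along one trajectory, and bounds that are sharp in $|S|$, $\epsilon$ and $\gamma$ are known with a simulator [8].

In *general-sum* games there is no such function. Estimating every transition law, as R-max does, costs a factor $|S|^2$. The bound of [9] for Nash equilibria is also quadratic in $|S|$, although it allows resets. Linear online bounds are available with resets for correlated, history-dependent equilibria [10]. The closest work on stationary equilibria is [11], which states a linear bound when a simulator supplies independent samples of every transition; it is not used here. Recent results without resets assume additional structure, such as an approximate potential [12].

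A single trajectory creates a difficulty that a simulator does not. Suppose an action leads to a uniformly random state among very many. Every sample of that action lies in the set of visited states, even if this set has negligible probability. The learner's equilibrium depends on which states it has visited. Setting some samples aside for testing does not help, because the trajectory has passed through their outcomes too. Moreover, if the action is a deviation that the equilibrium never plays, no new data will expose the error.

The contribution of this paper is an algorithm, *Forgetful Nash learning*, that overcomes this difficulty and attains the single-agent rate in every game (Theorem 2). It restores its memory to earlier checkpoints at random, on all time scales. Apart from its use in tests, a forgotten interval then affects the future only through its last state.

Several ingredients are borrowed:

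- description-length arguments for reusing test data [13];
- multiplicative model updates triggered by failed queries [14];
- coin-betting predictors [15];
- the total-variance bound [5, 16].

Learners trained on failed predictions also appear in recent work on adaptive data analysis [17]. The dyadic schedule of forgetting resembles the rewinding schedule of [18] in cryptography.

## 2 Technical Preliminaries

A two-player Markov game $M$ has a finite state set $S$, finite action sets $A^1,A^2$, and a discount factor $\gamma\in[0,1)$. Write
$$Z=S\times A^1\times A^2,\qquad J=|Z|,\qquad H=\frac1{1-\gamma}.$$
A state-action profile $z\in Z$ yields rewards $R^i(z)\in[0,1]$ and a next state with law $T_z$. The mean and variance of $f$ under $T_z$ are denoted $T_zf$ and $\mathrm{Var}_z(f)$. The expected discounted reward of player $i$ from $s$, under a pair $\pi=(\pi^1,\pi^2)$ of stationary policies, is $v^i_M(s,\pi)$.

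As in [1], $R$ and $T$ are unknown. Both players observe states, actions and rewards, and they run the same algorithm. Here they also share the algorithm's coin tosses, but they draw their actions independently. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

**Definition 1.** A *plan* consists of functions $Q^1,Q^2,g:Z\to[0,H]$ and a stationary pair $\pi$ such that each $\pi(s)$ is a Nash equilibrium of the stage game $(Q^1(s,\cdot),Q^2(s,\cdot))$. The payoffs of that equilibrium are denoted $v^i(s)$. A *Nash-greedy* algorithm holds a plan at each time $t$ and acts according to its pair $\pi_t$.

The function $g$ will measure uncertainty. Let $\mathcal F_t$ be the history at the beginning of step $t$, and let $z_t$ be the profile played at that step.

**Definition 2.** Step $t$ is *$\epsilon$-good* if, for both players,
$$\max_{\tilde\pi^i}v^i_M(s_t,\tilde\pi^i,\pi_t^{-i})-v^i_M(s_t,\pi_t)\le\epsilon, \tag{1}$$
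$$\Big|\,\mathbb E\Big[\sum_{k\ge0}\gamma^kR^i(z_{t+k})\,\Big|\,\mathcal F_t\Big]-v^i_M(s_t,\pi_t)\Big|\le\epsilon. \tag{2}$$

Thus the pair in force is an $\epsilon$-equilibrium from the current state, and the learning players actually earn its values. A stationary opponent admits a stationary best response, so (1) also covers history-dependent deviations.

## 3 Sufficient Conditions for a PAC Nash-Greedy Algorithm

This section adapts the three conditions of [1, Theorem 1] so that they no longer refer to a fixed equilibrium. Put $\lambda=\epsilon/(100H^2)$. For a plan, define $\Delta^i(z)=Q^i(z)-R^i(z)-\gamma T_zv^i$. The plan is *sound* if the following hold for all $i$ and $z$:

- *optimism:* $\Delta^i(z)\ge-\lambda\mathrm{Var}_z(v^i)$;
- *accuracy:* $\Delta^i(z)\le\lambda\mathrm{Var}_z(v^i)+g(z)+\epsilon/(10H)$.

**Lemma 1.** Under a sound plan, no player can gain more than $0.3\epsilon+\mathbb E^\pi\big[\sum_k\gamma^kg(z_k)\mid s_0=s\big]$ by deviating from $\pi$, starting at $s$.

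*Proof.* In Appendix A. ∎

Let $\chi_t=1$ if the plan changes between steps $t$ and $t+1$, and $\chi_t=0$ otherwise. The *cost* of step $t$ is $\kappa_t=g_t(z_t)+H^2\chi_t\le2H^2$.

**Theorem 1.** Consider a Nash-greedy algorithm and a number $\zeta\ge1$. Suppose that, on an event $\mathcal E$ of probability at least $1-\epsilon\delta/(16H^3)$, every plan is sound and the following holds:

- *complexity:* $\sum_t\kappa_t\le\zeta$.

Then, with probability at least $1-\delta$, all but $\mathcal O\big(\frac{H\zeta}{\epsilon}\ln\frac2\delta\big)$ steps are $\epsilon$-good.

*Proof.* Let $U_t=\mathbb E[\sum_k\gamma^k\kappa_{t+k}\mid\mathcal F_t]$. Couple the run from time $t$ with a run that keeps the current plan forever. They agree until the first change of plan. From that point on, a discounted sum of rewards is at most $H$ and a discounted sum of $g_t$ is at most $H^2$. Hence $U_t$ bounds both the left side of (2) and the expectation in Lemma 1. On $\mathcal E$, every step with $U_t\le\epsilon/2$ is therefore $\epsilon$-good.

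Define $\tilde U_t$ in the same way from the costs $\kappa_t\mathbf 1[\sum_{k\le t}\kappa_k\le\zeta]$, whose total never exceeds $\zeta$. Then
$$U_t\le\tilde U_t+2H^3\Pr(\mathcal E^c\mid\mathcal F_t).$$
By Doob's maximal inequality, with probability at least $1-\delta/2$ the last term is at most $\epsilon/4$ for all $t$.

For every stopping time $\tau$, we have $\mathbb E[\sum_{t\ge\tau}\tilde U_t\mid\mathcal F_\tau]\le H\zeta$. So the conditional probability of $\lceil8H\zeta/\epsilon\rceil$ further steps with $\tilde U_t>\epsilon/4$ is at most $1/2$. Applying this $\lceil\log_2(4/\delta)\rceil$ times bounds the number of such steps, except with probability $\delta/4$. The three failure probabilities sum to less than $\delta$. ∎

## 4 Forgetful Nash Learning Algorithm

For an integer $d$, let $W=2^d$ and $L=3d$, and let $m$ be the least power of two with $m\ge d^{20}H^3/\epsilon^2$. Take $d$ to be the least power of two that exceeds a sufficiently large absolute constant and satisfies
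$$W\ge(Jmd)^4/\delta. \tag{3}$$
Then $d=\mathcal O(\ln\frac{2JH}{\epsilon\delta})$. The powers of $d$ are not optimized, and all constants in $\mathcal O(\cdot)$ are absolute.

The *memory* of the algorithm consists of:

- a counter $N(z)\le m$ for each profile, and its rewards if $N(z)>0$;
- the current plan;
- the variables of the testers described below;
- the *vault*, a list of forgotten intervals together with their colors.

Let $\bar N(z)$ be the largest power of two not exceeding $N(z)$, or $0$ if $N(z)=0$. Call $z$ *active* if $\bar N(z)\ge d^{18}$. With the convention $1/0=\infty$, set
$$n(z)=\frac{\bar N(z)}{d^7},\qquad\beta(z)=\frac{4d^5}{\sqrt{n(z)}},\qquad b(z)=\frac{d^{19}}{\lambda\bar N(z)}.$$

**Forgetting.** Time is cut into *stretches*. A stretch ends when a profile with $N(z)<m$ is played. That transition is recorded on a *tape*, which is separate from the memory.

A *block* is a dyadic interval $\{j2^h+1,\dots,(j+1)2^h\}\subseteq\{1,\dots,W\}$ of stretches. A *color* is a triple $(n,\nu,\ell)$, where $n,\nu\in\{2,4,\dots,W\}$ are powers of two and $1\le\ell\le L$. When a block ends, an independent coin gives it each color with probability $p=d^{-5}$, and otherwise leaves it uncolored. It is thus colored with probability $q=3/d^2$.

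**Algorithm 1** (Forgetful Nash learning). Start with $N\equiv0$ and an empty vault, and call PLAN. For $u=1,\dots,W$:

1. Save the memory as checkpoint $u$.
2. Follow the plan until some $z$ with $N(z)<m$ has been played. Write $z$ and the next state in cell $u$ of the tape.
3. Increase $N(z)$ by one. If it is now a power of two, call PLAN.
4. Toss the coin of each block $B$ ending at $u$, shortest first. Whenever $B$ is colored, restore the memory from checkpoint $\min B$ and then add $B$ to the vault.

Step 4 changes only the players' memory. The game continues from its current state.

**Testing.** The *batch* of $z$ with color $(n,\nu,\ell)$ is taken from the earliest vault block of that color whose tape cells contain at least $n$ records of $z$. It lists the next states in the first $n$ such records. The tape is read in no other way.

There is a tester for each triple $(z,n,\nu)$, with batches $D_1,\dots,D_L$ of colors $(n,\nu,1),\dots,(n,\nu,L)$. It stores sets $X_1,\dots,X_L\subseteq S$, initially empty. For $0\le\ell<L$ it also stores functions on $S$, initially $w_\ell\equiv1/|S|$ and $G_\ell\equiv M_\ell\equiv0$. Its task is to estimate $nT_z(E)$ for sets $E$ with $nT_z(E)\le\nu$. It predicts the differences between consecutive batches, and reveals a difference only when the prediction fails.

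**TEST**$(z,n,\nu;E)$:

1. For each $1\le\ell\le L$, if more than $5\nu$ entries of $D_\ell$ lie in $E\setminus X_\ell$, replace $X_\ell$ by $X_\ell\cup E$. This is an *$\ell$-strike*.
2. Let $C_\ell$ be the number of entries of $D_\ell$ now in $E\setminus X_\ell$, and let $C_0=0$.
3. For each $0\le\ell<L$, put
$$y_\ell=C_{\ell+1}-C_\ell,\qquad h_\ell(x)=\frac{w_\ell(x)G_\ell(x)}{M_\ell(x)+2},\qquad a_\ell=\sum_{x\in E}h_\ell(x).$$
If $|y_\ell-a_\ell|>d^3\sqrt\nu$, make an *$\ell$-correction*. That is, with $\sigma=\mathrm{sign}(y_\ell-a_\ell)$, add $(\sigma h_\ell(x),\sigma,1)$ to $(w_\ell(x),G_\ell(x),M_\ell(x))$ for each $x\in E$, and replace $a_\ell$ by $y_\ell$.
4. Return $\sum_\ell a_\ell$.

**ESTIMATE**$(z;E)$: Put $n=\nu=n(z)$ and let $a$ be the result of TEST$(z,n,\nu;E)$. While $a\le\nu/4$ and $\nu\ge16d^{10}$, halve $\nu$ and obtain a new $a$ from TEST. Finally, clip $a$ to $[0,\nu]$ and return $a/n$.

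**Planning.** The planner updates a transition model only when it finds a significant discrepancy.

**PLAN:**

1. Let $\hat T_z$ be uniform for every $z$.
2. By any fixed deterministic rule, find $Q,\pi,v$ as in Definition 1 such that $Q^i(z)=H$ for inactive $z$, and
$$Q^i(z)=\min\{H,\ R^i(z)+b(z)+\gamma\hat T_zv^i\}\quad\text{for active }z. \tag{4}$$
3. For each active $z$, and each nonempty proper subset $E\subset S$ of the form $\{v^i>y\}$ or $\{v^i<y\}$, let $r$ be the result of ESTIMATE$(z;E)$. If $|\sqrt r-\sqrt{\hat T_z(E)}|>2\beta(z)$, rescale $\hat T_z$ on $E$ and on its complement so that $\sqrt{\hat T_z(E)}$ moves by $\beta(z)$ toward $\sqrt r$, and go back to step 2.
4. Adopt this plan, with $g(z)=\min\{H,2b(z)\}$ if $N(z)<m$ and $g(z)=0$ otherwise.

Step 2 always has a solution. Map $(\pi,v)$, with $v\in[0,H]^{2|S|}$, to the best responses to $\pi$ and the payoffs of $\pi$ in the stage games that $v$ defines. Kakutani's theorem gives a fixed point.

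The algorithm *aborts*, and keeps its plan forever, if stretch $W$ ends, if a required batch does not exist, or if one stretch requires more than $W$ calls to TEST.

## 5 PAC Properties of Forgetful Nash Learning

A stretch is *live* until a block containing it is colored. At any time, the vault consists of the maximal colored blocks, which are disjoint. The counters and tester variables result from the live stretches alone. A block that was in the vault during a currently live stretch is still there, since any block that displaced it would contain that stretch. In particular, a tester has used the same batches in all its live calls.

The *reports* of color $(n,\nu,\ell)$ are the $\ell$-strikes, $(\ell-1)$-corrections and $\ell$-corrections of the testers $(\cdot,n,\nu)$. Batches of that color influence the memory only through these reports.

First, little is lost by forgetting.

**Lemma 2.** With probability at least $1-1/W$, the following hold over the whole run, including forgotten stretches.

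(a) For each color, the number of reports is at most $22d$ times the largest number that are ever live together.

(b) For each $z$ and each power of two $k\le m$, at most $22dk$ stretches end with a play of $z$ made while $N(z)<k$.

(c) Step 3 calls PLAN at most $22d^2J$ times.

*Proof.* In Appendix B. ∎

Second, the counters certify that test data exist, however the visits are spread in time.

**Lemma 3.** With probability at least $1-1/W$, whenever $N(z)\ge d^7n$ in step 3, the batches of $z$ exist for all colors $(n,\cdot,\cdot)$.

*Proof.* In Appendix C. ∎

Third, a batch can be overfitted only to the extent that its color has issued reports. A *moment* is the end of a call to TEST. It is indexed by the stretch and the number of the call within it, so there are at most $W^2$ moments.

Fix a moment and a tester. For $j\in\{\ell-1,\ell\}$, let $G_{j,\ell}(x)$ be the sum of the signs of those live $j$-corrections at which $x$ was in $E\setminus X_\ell$. The five *probes* of the tester at level $\ell$ are
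$$\mathbf 1_{X_\ell},\qquad G_{\ell-1,\ell}/\sqrt\nu,\qquad-G_{\ell,\ell}/\sqrt\nu,\qquad\pm\mathbf 1_E/\sqrt\nu,$$
where in the last two $E$ is the set just tested.

**Lemma 4.** With probability at least $1-1/W$, the following holds at every moment and for every color $c=(n,\nu,\ell)$. Let $k$ be the number of reports of color $c$ so far, live or not. Let $Y$ be any set of profiles whose batches $D_z$ of color $c$ exist, and let $f_z$ be any level-$\ell$ probe of tester $(z,n,\nu)$. Then
$$\sum_{z\in Y}\sum_{x\in D_z}\Big(f_z(x)-T_zf_z-\tfrac12f_z(x)^2-\tfrac12T_zf_z^2\Big)\le10d\,(k+|Y|+1). \tag{5}$$

*Proof.* In Appendix D. ∎

The right side of (5) does not charge for the information in the counters, which can be of order $J$ bits. This is what forgetting achieves.

Let $\mathcal E$ be the event that the conclusions of Lemmas 2–4 hold.

**Lemma 5.** On $\mathcal E$, every value $r$ returned by ESTIMATE$(z;E)$ satisfies $|\sqrt r-\sqrt{T_z(E)}|\le\beta(z)$.

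*Proof.* In Appendix E. ∎

**Lemma 6.** On $\mathcal E$, the algorithm never aborts and every plan is sound.

*Proof.* In Appendix F. ∎

**Theorem 2.** In every two-player Markov game, with probability at least $1-\delta$, all but
$$\mathcal O\left(\frac{|S||A^1||A^2|}{\epsilon^2(1-\gamma)^3}\,\ln^{22}\frac{2|S||A^1||A^2|}{\epsilon\delta(1-\gamma)}\right) \tag{6}$$
steps of Forgetful Nash learning are $\epsilon$-good.

*Proof.* By (3), $\Pr(\mathcal E^c)\le3/W\le\epsilon\delta/(16H^3)$. Lemma 6 gives optimism and accuracy on $\mathcal E$, so it remains to check the complexity condition of Theorem 1.

By Lemma 2(b), a profile is played at most $22d$ times with $N(z)=0$. For each of the at most $d$ powers of two $k<m$, it is played at most $44dk$ times with $\bar N(z)=k$, and then $g(z)\le2d^{19}/(\lambda k)$. Therefore
$$\sum_tg_t(z_t)\le J\big(22dH+88d^{21}/\lambda\big).$$
The plan changes only when PLAN is called or when a live call is forgotten. Each call is forgotten at most once, so Lemma 2(c) gives $\sum_t\chi_t\le44d^2J$. Thus $\zeta=\mathcal O(d^{21}JH^2/\epsilon)$, and Theorem 1 yields (6). ∎

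When one player has a single action, an $\epsilon$-good step is $2\epsilon$-optimal for the other. So (6) matches the lower bound of [5] in $|S|$, $\epsilon$ and $\gamma$, up to logarithms. No claim of optimality is made about the product $|A^1||A^2|$.

Theorem 2 also sharpens the guarantee studied in [1]. Suppose $M$ has a saddle point equilibrium $\pi_*$, meaning that neither player is harmed when the other deviates. Taking $\tilde\pi^i=\pi^i_*$ in (1) and using (2), each player earns at least $v^i_M(s_t,\pi_*)-2\epsilon$ at every $\epsilon$-good step. This is the "$2\epsilon$-or-better Nash condition" of [1]. It now holds with $\epsilon^{-2}(1-\gamma)^{-3}$ in place of $\epsilon^{-4}(1-\gamma)^{-8}$, and with no condition on the stage games met during learning.

## 6 Conclusion

Stationary equilibria of general-sum Markov games can be learned along one trajectory at the single-agent rate, without monotonicity, resets or mixing. The guarantee holds whichever equilibria the planner selects.

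The result is statistical. The algorithm stores its samples, has large logarithmic factors, and solves polynomially many equilibrium problems. Computing stationary equilibria is PPAD-hard even for a known game [19], so a computationally efficient general solution should not be expected.

# Appendices

## A Proof of Lemma 1

Fix a player and drop its index. Let $\pi'$ be any stationary unilateral deviation from $\pi$, possibly $\pi$ itself. Let $P$ be its state transition matrix and $r$ its expected reward. Let $\varsigma(s)$ be the average of $\mathrm{Var}_z(v)$ under $\pi'(s)$. Write $\langle f\rangle=\sum_k\gamma^k(P^kf)(s)$ for the given initial state $s$.

Put $\xi=v-r-\gamma Pv$. Telescoping gives $\langle\xi\rangle=v(s)-v_M(s,\pi')\le H$. The stage equilibrium property and optimism give $\xi+\lambda\varsigma\ge0$. By Jensen's inequality, $\varsigma\le Pv^2-(Pv)^2$. Furthermore,
$$\langle Pv^2\rangle\le\langle\gamma Pv^2\rangle+H^2\le\langle v^2\rangle+H^2,$$
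$$v^2-(Pv)^2\le2H(v-\gamma Pv)_+\le2H(1+\xi+\lambda\varsigma).$$
Hence $\langle\varsigma\rangle\le5H^2+2H\lambda\langle\varsigma\rangle$, and so $\langle\varsigma\rangle\le10H^2$. It follows that $v_M(s,\pi')\le v(s)+\epsilon/10$.

For $\pi'=\pi$, the function $\xi$ is the average of $\Delta$. Accuracy then gives
$$v(s)-v_M(s,\pi)\le\epsilon/5+\mathbb E^\pi\sum_k\gamma^kg(z_k).$$
Adding the two bounds proves the lemma.

## B Proof of Lemma 2

Here and in Appendix C, a run with fewer than $W$ completed stretches is padded with empty stretches, whose coins are also tossed.

Give each stretch an integer weight in $[0,3W]$, determined before any block containing it has its coin tossed. Let $\Sigma$ be the total weight, and $K^*$ the largest weight ever live together. Let $a(B)$ be the live weight in block $B$ just before its toss.

Fix an integer $1\le K\le W^3$ and put $x_B=\min\{1,a(B)/K\}$. Since $1+q(e^x-1)\le e^{2qx}$ on $[0,1]$, the process
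$$\exp\sum_Bx_B\big(\mathbf 1[B\text{ colored}]-2q\big)$$
is a supermartingale in the order of the tosses. Except with probability $W^3e^{-10d}\le W^{-7}$, its final exponent is at most $10d$ for every $K$.

If $K^*=0$ there is nothing to prove. Otherwise take $K=K^*$, so that $x_B=a(B)/K^*$. Each stretch lies in $d+1$ blocks, whence
$$\Sigma\le K^*+\sum_{B\text{ colored}}a(B)\le K^*+2q(d+1)\Sigma+10dK^*.$$
Since $2q(d+1)\le1/2$, this gives $\Sigma\le22dK^*$.

Apply this to the counts in (a), (b) and (c), of which there are at most $W$. In (b) we have $K^*\le k$, and in (c) we have $K^*\le dJ$.

## C Proof of Lemma 3

Fix $z$ and a color $c=(n,\nu,\ell)$. Call a block *heavy* if its tape cells, live or not, contain at least $n$ records of $z$, and *light* otherwise. Single stretches are light.

Give each light block the score $1$. Let $\rho(B)$ be the product of the scores of the two halves of $B$. A heavy block $B$ scores $0$ if it has color $c$, scores $1$ if it has another color, and scores $(1+p)\rho(B)$ if it is uncolored.

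We claim that each score has conditional mean at most $1$, given the history before its block. By induction, $\mathbb E\rho(B)\le1$. Since $\rho(B)=1$ when $B$ is light, this implies $\mathbb E[\rho(B);B\text{ heavy}]\le h$, where $h=\Pr(B\text{ heavy})$. The mean score is therefore at most
$$1-h+(q-p)h+(1-q)(1+p)h\le1.$$

Now fix a stretch $u$. The interval $\{1,\dots,u-1\}$ is a union of at most $d$ maximal blocks, and the product of their scores has mean at most $1$. Suppose the vault contains no heavy block of color $c$. Then this product equals $(1+p)^I$, where $I$ counts the heavy blocks in the interval that lie in no block colored so far.

Each live record of $z$ before $u$ lies in a maximal light block of the interval. That block is either one of the at most $d$ maximal blocks, or a half of a block counted by $I$. Thus $N(z)\le1+(d+2I)n$. If $N(z)\ge d^7n$, then $I\ge d^7/3$.

By Markov's inequality, this failure has probability at most $(1+p)^{-d^7/3}\le e^{-d^2/6}$. A union bound over at most $W^3$ triples $(z,c,u)$ completes the proof.

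## D Proof of Lemma 4

Condition on all coins. The vault during each stretch is then a fixed family of disjoint blocks. Fix the following data:

- a moment and a color $c$;
- a *script* of $k$ reports, giving for each its moment, its kind and, for a correction, its sign and value $y_\ell$;
- a set $Y$, and for each $z\in Y$ a kind of probe and a block $B_z$ of color $c$ that is in the vault at the fixed moment.

For given $k$ and $|Y|$, there are at most $W^{3+4k+3|Y|}$ choices.

The *scripted run* is Algorithm 1 with one change. It never reads a batch of color $c$ or checks that one exists. Instead, it makes reports of that color exactly as the script dictates. An actual run that reaches the fixed moment with this script is also a scripted run, with the same probability and the same probes. It therefore suffices to study the scripted run, stopped at that moment.

Let $\psi_z(x)$ be the summand in (5). The elementary inequality $e^{f-f^2/2}\le1+f+f^2/2$ gives
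$$T_ze^{\psi_z}\le1. \tag{7}$$
Let $\Phi$ be the product of $e^{\psi_z(x)}$ over $z\in Y$ and over the first $n$ records of $z$ in $B_z$, or all of them if there are fewer. Set $\Phi=0$ if the moment is not reached. We show that
$$\mathbb E\Phi\le|S|^{|Y|}. \tag{8}$$

Let $B_1,\dots,B_j$ be the distinct blocks among the $B_z$. Split a trajectory that reaches the moment into the pieces $\omega_1,\dots,\omega_j$ played during these blocks and the remainder $\omega$. Include in $\omega$ the final states $x_1,\dots,x_j$ of the pieces, but not their durations.

When $B_i$ ends, the memory is restored to its value before $B_i$, with the name and color of $B_i$ added. All blocks strictly inside $B_i$ leave the vault. No larger block containing $B_i$ enters the vault before the fixed moment, and blocks of color $c$ are never read. So the tape cells of $B_i$ are not read again. Checkpoints taken after the start of $B_i$ and before its end are not used again either. Consequently, the rest of the stopped run depends on $\omega_i$ only through $x_i$.

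It follows that the probes are functions of $\omega$ alone, and that the probability of the trajectory factors as
$$\mu(\omega)\prod_{i=1}^j\mu_i(\omega_i\mid\omega).$$
Here $\mu(\omega)$ is the product of the probabilities of the steps outside the blocks. The factor $\mu_i(\cdot\mid\omega)$ is the law of the scripted run through $B_i$, from the starting configuration that $\omega$ determines. The piece $\omega_i$ is constrained to end at $x_i$.

Fix $\omega$ and drop these constraints, which can only increase the sum defining $\mathbb E\Phi$. The functions $\psi_z$ are now fixed, and whether a transition is recorded is decided before its outcome is drawn. By (7), the factors of $\Phi$ collected during $B_i$ form a nonnegative supermartingale under $\mu_i$. So the sum over each $\omega_i$ is at most $1$, and $\mathbb E\Phi\le\sum_\omega\mu(\omega)$.

For fixed $(x_1,\dots,x_j)$, the weights $\mu(\omega)$ sum to at most $1$. Indeed, they are probabilities for the process that skips each $B_i$ and jumps to $x_i$. There are $|S|^j$ such tuples, which proves (8).

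By Markov's inequality and a union bound, (5) fails with probability at most
$$\sum_{k,y\ge0}W^{3+4k+4y}e^{-10d(k+y+1)}\le1/W.$$

## E Proof of Lemma 5

Only testers with $\nu\ge8d^{10}$ are ever called. Fix $(n,\nu)$, and suppose that every call TEST$(z,n,\nu;E)$ in the run has $nT_z(E)\le\nu$. We first show that every answer $a$ satisfies
$$|a-nT_z(E)|\le d^5\sqrt\nu. \tag{9}$$

Let $K_\ell$ and $F_\ell$ be the largest numbers of $\ell$-corrections and $\ell$-strikes ever live together, counted over all testers $(\cdot,n,\nu)$. Put $K_L=0$. Suppose each profile in $Y$ has a live report of color $(n,\nu,\ell)$. Then, by Lemma 2(a), the right side of (5) is at most
$$\Lambda_\ell=230d^2(K_{\ell-1}+K_\ell+F_\ell+1).$$

*Strikes.* An $\ell$-strike adds more than $5\nu$ entries of $D_\ell$ to $X_\ell$, and adds at most $\nu$ to $nT_z(X_\ell)$. With the probes $\mathbf 1_{X_\ell}$, each live strike thus contributes more than $\frac52\nu-\frac32\nu=\nu$ to (5). Using $\nu\ge8d^{10}$, we obtain
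$$\nu F_\ell\le\Lambda_\ell\le460d^2(K_{\ell-1}+K_\ell+1). \tag{10}$$

*Corrections of one tester.* Fix $1\le\ell<L$ and a moment at which $K_\ell$ corrections are live. Consider a tester with $k\ge1$ of them, with signs $\sigma_r$ and values $y^{(r)}$. At each point $x$, induction on the updates gives
$$w_\ell=\frac{2^{M_\ell}}{|S|(M_\ell+1)}\binom{M_\ell}{(M_\ell+G_\ell)/2}^{-1}.$$
A correction changes $\sum_xw_\ell(x)$ by its sign times the failed prediction. Hence
$$0<\sum_xw_\ell(x)\le1+\sum_r\sigma_ry^{(r)}-kd^3\sqrt\nu\le W^3. \tag{11}$$
Hoeffding's bound $2^{-M}\binom M{(M+G)/2}\le e^{-G^2/(2M)}$ now gives $G_\ell^2\le14dM_\ell$ pointwise. The same holds at every earlier live moment.

Write $G^+=G_{\ell,\ell+1}$ and $G^-=G_{\ell,\ell}$. At $x$, these equal $G_\ell(x)$ frozen when $x$ enters $X_{\ell+1}$ and $X_\ell$, respectively. Each correction touches at most $5\nu$ unstruck entries of a batch, and a set with $nT_z(E)\le\nu$. Therefore each of
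$$\sum_{D_{\ell+1}}(G^+)^2,\qquad\sum_{D_\ell}(G^-)^2,\qquad nT_z(G^+)^2,\qquad nT_z(G^-)^2 \tag{12}$$
is $\mathcal O(d\nu k)$. Also, $\sum_r\sigma_ry^{(r)}=\sum_{D_{\ell+1}}G^+-\sum_{D_\ell}G^-$. So (11) implies
$$\tfrac12kd^3\sqrt\nu\le\sum_{D_{\ell+1}}(G^+-T_zG^+)-\sum_{D_\ell}(G^--T_zG^-)+nT_z(G^+-G^-). \tag{13}$$

*Summing over testers.* Divide (13) by $\sqrt\nu$ and sum over these testers. By (5) and (12), the first two terms total at most $\Lambda_{\ell+1}+\Lambda_\ell+\mathcal O(dK_\ell)$. For the third, note that $G^+=G^-$ outside $X_\ell\cup X_{\ell+1}$, so
$$(G^+-G^-)/\sqrt\nu\le\mathbf 1_{X_\ell\cup X_{\ell+1}}+(G^+-G^-)^2/\nu.$$
The third term thus totals at most $\nu(F_\ell+F_{\ell+1})+\mathcal O(dK_\ell)$. Combining these bounds with (10) gives
$$d^3K_\ell=\mathcal O\big(d^2(K_{\ell-1}+K_\ell+K_{\ell+1}+1)\big).$$
Since $d$ is large, $8K_\ell\le K_{\ell-1}+K_{\ell+1}+1$.

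The $K_\ell$ are integers and $K_L=0$, so downward induction gives $K_\ell\le K_{\ell-1}/2$. As $K_0\le W^2$ and $L=3d$, we get $K_{L-1}=0$. Then (10) gives $F_L=0$.

*The last level.* Color $(n,\nu,L)$ therefore never reports. In every call, $X_L$ is empty and $C_L\le5\nu$. Applying (5) to $\pm\mathbf 1_E/\sqrt\nu$ with $Y=\{z\}$ gives
$$|C_L-nT_z(E)|\le(20d+3)\sqrt\nu.$$
The answer differs from $\sum_\ell y_\ell=C_L$ by at most $Ld^3\sqrt\nu$. This proves (9).

*Descending through the scales.* The supposition $nT_z(E)\le\nu$ is trivial for $\nu=n$. A call at scale $\nu/2$ follows an answer $a\le\nu/4$ with $\nu\ge16d^{10}$, and then (9) gives $nT_z(E)\le\nu/2$. By induction, (9) holds at every scale.

Clipping the final answer to $[0,\nu]$ cannot increase its error. If $a>\nu/4$, then (9) gives $|\sqrt a-\sqrt{nT_z(E)}|\le2d^5$. Otherwise $\nu<16d^{10}$, and both square roots lie in $[0,4d^5]$. Dividing by $\sqrt n$ proves the lemma.

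## F Proof of Lemma 6

*Termination.* Suppose an update changes $\hat T_z(E)$ from $t_0$ to $t_1$. By Lemma 5, $t_1$ lies strictly between $t_0$ and $t=T_z(E)$. So $\hat T_z$ keeps full support, and $\mathrm{KL}(T_z\|\hat T_z)$ decreases by
$$t\ln\frac{t_1}{t_0}+(1-t)\ln\frac{1-t_1}{1-t_0}.$$
This expression is at least its value at $t=t_1$. That value is a binary relative entropy, and is at least $(\sqrt{t_1}-\sqrt{t_0})^2=\beta(z)^2\ge1/m$.

The initial divergence is at most $\ln|S|\le d$. So PLAN makes at most $Jmd$ updates, and at most $(Jmd+1)\cdot4J|S|(d+1)<W$ calls to TEST. Lemma 2(b) bounds the number of completed stretches by $22dJm<W$, and Lemma 3 supplies every required batch. Hence the algorithm never aborts.

*Model error.* Fix an active $z$ in an adopted plan. Write $v=v^i$, $\bar v=T_zv$ and $\beta=\beta(z)\le1$. Every set $E_y^+=\{v>\bar v+y\}$ or $E_y^-=\{v<\bar v-y\}$ is trivial or has passed step 3 of PLAN. For such a set $E$, Lemma 5 gives $|\sqrt{\hat T_z(E)}-\sqrt{T_z(E)}|\le3\beta$. Integrating over level sets,
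$$|\hat T_zv-T_zv|\le\sum_\pm\int_0^H\Big(6\beta\sqrt{T_z(E^\pm_y)}+9\beta^2\Big)\,\mathrm dy.$$
For $y\le\beta H$, bound the square root by $1$. For larger $y$, use
$$6\beta\sqrt{T_z(E)}\le2\lambda yT_z(E)+\frac{9\beta^2}{2\lambda y}.$$
Since $\sum_\pm\int_0^H2yT_z(E_y^\pm)\,\mathrm dy=\mathrm{Var}_z(v)$, we obtain
$$|\hat T_zv-T_zv|\le\lambda\mathrm{Var}_z(v)+30\beta^2H+\frac{9\beta^2}{\lambda}\ln\frac1\beta\le\lambda\mathrm{Var}_z(v)+b(z). \tag{14}$$
The last step uses $H\le1/\lambda$, $\ln(1/\beta)\le d$ and $\beta^2=16d^{17}/\bar N(z)$.

*Optimism.* If $Q^i(z)=H$, then $\Delta^i(z)\ge H-1-\gamma H=0$. Otherwise (4) and (14) give $\Delta^i(z)\ge-\lambda\mathrm{Var}_z(v^i)$.

*Accuracy.* We always have $\Delta^i(z)\le H$. This suffices for inactive $z$, where $g(z)=H$. For active $z$, (4) and (14) also give $\Delta^i(z)\le\lambda\mathrm{Var}_z(v^i)+2b(z)$, which settles the case $N(z)<m$. If $N(z)=m$, then $2b(z)\le200\epsilon/(dH)\le\epsilon/(10H)$. The plan is therefore sound.
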